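# The Price of Misspecification in Schrödinger Potential Estimation from Unpaired Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Schrödinger potential can be learned from unpaired samples by minimizing an empirical Kullback–Leibler risk over a class of candidates. For an Ornstein–Uhlenbeck reference process, the best known excess risk bound has order $\sqrt{\Upsilon\Delta}+\Upsilon$, where $\Delta$ is the approximation error and $\Upsilon$ decays almost as $1/n$. We ask how much misspecification really has to cost. For any class, a suitable arithmetic or geometric mean of two candidates has excess risk of order $\Upsilon$, whatever $\Delta$ is. For convex classes of Gaussian mixtures and a well-mixing reference, the same rate is attainable in polynomial time. Estimators that stay inside a convex class must pay more. Their price is $\tau\Delta\sqrt\Upsilon$ with unlimited computation and $\tau^2\Delta^2$ in polynomial time, where $\tau$ measures the memory of the reference process. The exponents in both expressions are optimal, in the second one unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Thus the best potential in the class is hard to find, although an equally good one is easy to construct.

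## 1 Introduction

Let $\rho_0$ and $\rho_T$ be distributions on $\mathbb R^d$, and let $\mathsf q_T(y|x)$ be the transition density of the Ornstein–Uhlenbeck (OU) process $\mathrm dX_t=b(m-X_t)\mathrm dt+\Sigma^{1/2}\mathrm dW_t$. A log-potential $\varphi:\mathbb R^d\to\mathbb R$ defines a joint law $\pi^\varphi$ with first marginal $\rho_0$ and conditional density
$$
\pi^\varphi(y|x)=\frac{\mathsf q_T(y|x)\,e^{\varphi(y)}}{\mathcal T_T[e^\varphi](x)},\qquad \mathcal T_T[g](x)=\int g(y)\,\mathsf q_T(y|x)\,\mathrm dy .
$$
The Schrödinger coupling $\pi^*=\pi^{\varphi^*}$ is the law of this form whose second marginal is $\rho_T$. It satisfies
$$
\mathsf{KL}(\pi^*,\pi^\varphi)=\mathcal L(\varphi)-\mathcal L(\varphi^*),\qquad \mathcal L(\varphi)=\mathbb E_{\rho_0}\log\mathcal T_T[e^\varphi]-\mathbb E_{\rho_T}\varphi .
$$
Only the marginals enter $\mathcal L$. Its empirical version $\widehat{\mathcal L}$ can therefore be computed from unpaired i.i.d. samples $Z_1,\dots,Z_n\sim\rho_0$ and $Y_1,\dots,Y_n\sim\rho_T$.

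Let $\widehat\varphi$ minimize $\widehat{\mathcal L}$ over a class $\Phi$, and put $\Delta=\inf_{\varphi\in\Phi}\mathsf{KL}(\pi^*,\pi^\varphi)$. Puchkin, Suchkov, Naumov and Belomestny (2026) proved that, for $bT\gtrsim\log\log n$ and up to logarithmic factors,
$$
\mathsf{KL}(\pi^*,\pi^{\widehat\varphi})-\Delta\lesssim\sqrt{\Upsilon\Delta}+\Upsilon . \tag{1}
$$
Here $\Upsilon\approx Dd/n$ for a class with $D$ parameters. The rate is fast only if $\Delta\lesssim\Upsilon$. For a fixed class that misses $\varphi^*$, it is $n^{-1/2}$. We call the part of such a bound that depends on $\Delta$ the *price of misspecification*, and ask:

> *What is the true price of misspecification with unpaired data, and does it change when the estimator must be computed efficiently?*

In density estimation the usual remedy is to mix the candidates. This fails here for two reasons. A mixture of couplings is generally not of the form $\pi^\varphi$, so its log-likelihood requires pairs. A mixture of potentials keeps the right form, but $\mathcal L$ is not convex in $e^\varphi$.

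**Contribution.** Call an estimator *proper* if it returns an element of $\Phi$. Call $\Phi$ *convex* if $\{e^\varphi:\varphi\in\Phi\}$ is convex. The table gives our answer in terms of a memory parameter $\tau\propto e^{-bT}$ defined in (3).

| Estimator | Class | Price | Upper bound | Lower bound |
|---|---|---|---|---|
| proper | arbitrary | $\sqrt{\Upsilon\Delta}$ | known, see (1) | Theorem 4(a) |
| proper | convex | $\tau\Delta\sqrt\Upsilon$ | Theorem 3 | Theorem 4(b) |
| proper, polynomial time | convex | $\tau^2\Delta^2$ | Theorem 3 | Theorem 5 |
| mean of two candidates | arbitrary | $0$ | Theorem 1 | |
| mean of two candidates, polynomial time | convex | $0$ | Theorem 2 | |

**Notations.** For a function $g$ of $x$, we write $\mathbb Eg$ for its mean under $\rho_0$ and $\widehat{\mathbb E}g$ for its average over the $Z_j$. For a function of $y$, the same symbols refer to $\rho_T$ and the $Y_i$. The letter $C$ and the sign $\lesssim$ involve only absolute constants. The symbol $C_\tau$ denotes a quantity of the form $Ce^{C\tau}$, which may change from line to line. Empirical minima are assumed to be attained.

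## 2 Related work

Korotin et al. (2024) combined the objective $\widehat{\mathcal L}$ with Gaussian mixture potentials and proved an $n^{-1/2}$ excess risk bound, which (1) improves. Belomestny et al. (2026) obtain nearly $n^{-1/2}$ rates for a different, fixed-point loss. Other recent work seeks to make $\Delta$ small. Patarusau et al. (2026) do so with neural networks, for the terminal density in a subspace model. Huang (2026) proves $\Delta=O(K^{-1/d}\log^2K)$ for $K$-component potentials and Gaussian mixture marginals, and handles the non-convex objective by multiple initializations. To our knowledge, no earlier result for unpaired data gives leading constant one together with a fast remainder free of $\Delta$.

Several of our tools have classical sources. The role of convexity in fast rates goes back to Lee et al. (1998), and for mixture densities to Li and Barron (1999). The suboptimality of proper selection, which is Theorem 4(a) in our setting, is well known (Juditsky et al., 2008). Our two-stage estimators follow the star algorithm of Audibert (2007) and the midpoint estimator of Kanade et al. (2024), and we use the offset argument of Liang et al. (2015). Those methods need curvature of the loss along one family of segments. We instead combine two different means so that each compensates for the defect of the other.

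The stationarity gap below is an analogue of the gradient function of Lindsay (1983). Stationary points of other non-convex risks were studied by Loh and Wainwright (2015) and Mei et al. (2018). That proper learning can be hard while improper learning is easy was shown, for Boolean formulas, by Pitt and Valiant (1988).

## 3 Main Results

Applying one affine map to both variables leaves all divergences unchanged. We may therefore assume that $\mathsf q_T(y|x)=\gamma(y-e^{-bT}x)$, where $\gamma$ is the standard Gaussian density. Our first assumption concerns the source.

**Assumption 1.** *The distribution $\rho_0$ is supported in $\{\|x\|\le R\}$. We put $\lambda=Re^{-bT}$.*

The second one controls the growth of the log-potentials and fixes their additive constants.

**Assumption 2.** *There are $L,M\ge1$ such that every $\varphi\in\Phi\cup\{\varphi^*\}$ satisfies*
$$
-M-L\|y\|^2\le\varphi(y)\le M\quad\text{for all }y, \tag{2}
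$$
*and $p_\varphi=e^\varphi\gamma$ is a probability density.*

These are Assumptions 2 and 4 of Puchkin et al. (2026) with a different normalization. Changing the normalization replaces $M$ by at most $2M+Ld$. Fix $\delta\in(0,1)$ and set
$$
Q=M+L(d+\lambda^2)+\log\frac n\delta,\qquad \mathcal B=\{\|y\|\le10\sqrt Q\},\qquad \tau=10\lambda\sqrt Q . \tag{3}
$$
Let $\mathcal N$ be the size of a smallest $(1/n)$-net of $\Phi$ in the uniform norm on $\mathcal B$, and define
$$
\Upsilon=\frac{LQ\log(2\mathcal N/\delta)}{n}.
$$
The Lipschitz parametrization assumed for (1), with $D$ parameters and constant $\Lambda$, gives $\log\mathcal N\lesssim D\log(2+\Lambda nQ)$. So $\Upsilon$ again has order $Dd/n$ up to logarithms.

We have $\tau\le1$ once $bT\ge\log(10R\sqrt Q)$. This is the regime $bT\gtrsim\log\log n$ of (1), and there $C_\tau$ is an absolute constant. When all parameters other than $n$ are fixed, $C_\tau=n^{o(1)}$ for every $T>0$. Our upper bounds allow arbitrary dependence between the two samples.

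It is convenient to write
$$
k(x,y)=\exp\big(e^{-bT}x^\top y\big),\qquad c_\varphi(x)=\int k(x,y)e^{\varphi(y)}\gamma(y)\,\mathrm dy .
$$
Then $\pi^\varphi(y|x)=k(x,y)p_\varphi(y)/c_\varphi(x)$. Up to a constant, $\mathcal L(\varphi)=\mathbb E\log c_\varphi-\mathbb E\varphi$.

### 3.1 Removing the price

Define the arithmetic and geometric means of two potentials by
$$
\mathsf A(\varphi,\psi)=\log\frac{e^\varphi+e^\psi}2,\qquad \mathsf G(\varphi,\psi)=\frac{\varphi+\psi}2 .
$$
Starting from the empirical risk minimizer $\widehat\varphi$, let
$$
(\widehat\psi,\widehat{\mathsf m})\in\operatorname*{argmin}_{\psi\in\Phi,\ \mathsf m\in\{\mathsf A,\mathsf G\}}\Big\{\widehat{\mathcal L}\big(\mathsf m(\widehat\varphi,\psi)\big)+\tfrac12\widehat{\mathcal L}(\psi)\Big\},\qquad \widetilde\varphi=\widehat{\mathsf m}(\widehat\varphi,\widehat\psi). \tag{4}
$$

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*
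$$
\mathsf{KL}(\pi^*,\pi^{\widetilde\varphi})\le\Delta+C_\tau\Upsilon .
$$

The procedure has no tuning parameter. Its output is a log-potential, so it still defines a Schrödinger bridge. For a fixed misspecified parametric class, it improves the rate $n^{-1/2}$ in (1) to almost $1/n$.

We now turn to computation. A *polytopal Gaussian class* consists of the mixtures $p_\varphi=\sum_{i=1}^D\alpha_ip_i$ of fixed Gaussian densities, each obeying Assumption 2. The weights range over a polytope in the simplex, given by linear inequalities. Such a class is convex, and $c_\varphi$ is an explicit linear function of $\alpha$. Rounding the weights above $e^{-102LQ}/(2nD)$ to powers of $e^{1/(2n)}$ shows that $\log\mathcal N\lesssim D\log(nDLQ)$.

For a convex class, the steepest rate of descent of $\widehat{\mathcal L}$ along a segment from $p_\varphi$ is
$$
\mathrm{Gap}(\varphi)=\sup_{\psi\in\Phi}\Big\{\widehat{\mathbb E}\,\frac{p_\psi}{p_\varphi}-\widehat{\mathbb E}\,\frac{c_\psi}{c_\varphi}\Big\}\ge0 .
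$$
It vanishes exactly at stationary points. Our efficient estimator has two stages.

1. Find $\check\varphi\in\Phi$ with $\mathrm{Gap}(\check\varphi)\le1/n$.
2. Find $\check\psi\in\Phi$ minimizing $\mathcal S(\psi)-4\eta(\psi)^2$ up to an error $2/n$, where
$$
\mathcal S(\psi)=\widehat{\mathbb E}\Big(\frac{c_\psi}{c_{\check\varphi}}-1\Big)-\widehat{\mathbb E}\log\frac{p_\psi}{p_{\check\varphi}},\qquad \eta(\psi)=\max_{j\le n}\Big|\frac{c_\psi(Z_j)}{c_{\check\varphi}(Z_j)}-1\Big| .
$$

**Theorem 2.** *There is an absolute constant $\tau_0\in(0,1/4]$ with the following property. Let Assumptions 1 and 2 hold, let $\Phi$ be convex, and let $\tau\le\tau_0$. Then, with probability at least $1-\delta$,*
$$
\mathsf{KL}\big(\pi^*,\pi^{\mathsf G(\check\varphi,\check\psi)}\big)\le\Delta+C\Upsilon .
$$
*On the same event, the two stages can be carried out with $O(n^3LQ)$ linear and $O(n^{3/2})$ convex optimization problems over the class. In particular, they take polynomial time for a polytopal Gaussian class.*

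### 3.2 The price of staying in the class

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $\Phi$ be convex. With probability at least $1-\delta$,*
$$
\mathsf{KL}(\pi^*,\pi^\varphi)\le\Delta+C_\tau\big(\tau^2\Delta^2+\Upsilon+\mathrm{Gap}(\varphi)\big)\quad\text{for all }\varphi\in\Phi, \tag{5}
$$
*and the empirical risk minimizer satisfies*
$$
\mathsf{KL}(\pi^*,\pi^{\widehat\varphi})\le\Delta+C_\tau\big(\tau\Delta\sqrt\Upsilon+\Upsilon\big). \tag{6}
$$

Bound (5) applies to the efficiently computable $\check\varphi$. It gives the fast rate whenever $\tau\Delta\lesssim\sqrt\Upsilon$, whereas (1) needs $\Delta\lesssim\Upsilon$ and a global minimizer.

The next two theorems show that these prices cannot be avoided. In both, the two samples are independent.

**Theorem 4.** *Let $n\ge1$ and $\varepsilon,\lambda\in(0,1]$. In each case below there are a class and two pairs $(\rho_0,\rho_T)$ satisfying Assumptions 1 and 2 with $L=1$. For one of the pairs, any given proper estimator has at least the stated excess risk with probability at least $1/4$.*

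*(a) The class has two elements, $d=1$, $M\lesssim1$ and $\Delta=\varepsilon$. The excess risk is $\sqrt{\Delta/n}$.*

*(b) The class is polytopal Gaussian, $d=2$, $D=3$, $M\lesssim\log\frac{2n}{\varepsilon\lambda}$ and $\varepsilon/4\le\Delta\le3\varepsilon$. The excess risk is $\lambda\Delta/(144\sqrt n)$.*

For $\tau\le1$, part (b) matches the price in (6) up to logarithms. Its class is the segment between two potentials. Hence arithmetic mixing alone could not have given Theorem 1.

**Theorem 5.** *Fix $b,T,a,c>0$. Suppose that a randomized polynomial-time algorithm receives a polytopal Gaussian class and the two samples, and returns $\varphi\in\Phi$. Suppose that, with probability at least $2/3$,*
$$
\mathsf{KL}(\pi^*,\pi^\varphi)\le\Delta+(2dDLM)^c\big(\Delta^{2+a}+n^{-a}\big)
$$
*whenever Assumptions 1 and 2 hold and $\tau\le\tau_0$, with $\delta=1/3$ in (3). Then $\mathrm{NP}\subseteq\mathrm{BPP}$. The same holds with $\tau^{2+a}$ in place of $\Delta^{2+a}$.*

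Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither exponent in (5) can be raised for an efficient proper estimator, and none attains (1). The hard instances satisfy the hypotheses of Theorem 2.

## 4 Conclusion

The term $\sqrt{\Upsilon\Delta}$ in (1) is a cost of returning an element of the class. Convexity lowers it to $\tau\Delta\sqrt\Upsilon$ and leaves a computational barrier at $\tau^2\Delta^2$. One geometric mean removes both.

Our lower bounds determine the dependence on $\Delta$, $n$ and $e^{-bT}$, but not the polynomial factors in the dimension. The constant $C_\tau$ is large for short horizons, and we do not know whether Theorem 2 extends beyond $\tau\le\tau_0$.

## References

- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NeurIPS, 2007.
- D. Belomestny, A. Naumov, N. Puchkin, D. Suchkov. Schrödinger bridge problem via empirical risk minimization. arXiv:2602.08374, 2026.
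- J. Håstad. Some optimal inapproximability results. J. ACM, 2001.
- R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. J. Stat. Phys., 1987.
- H. Huang. When are lifted Schrödinger bridges between Gaussian mixtures optimal? Sharp asymptotics and two-sided bounds. arXiv:2612.19588, 2026.
- A. Juditsky, P. Rigollet, A. Tsybakov. Learning by mirror averaging. Ann. Statist., 2008.
- V. Kanade, P. Rebeschini, T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. JMLR, 2024.
- A. Korotin, N. Gushchin, E. Burnaev. Light Schrödinger bridge. ICLR, 2024.
- W. S. Lee, P. Bartlett, R. Williamson. The importance of convexity in learning with squared loss. IEEE Trans. Inf. Theory, 1998.
- J. Li, A. Barron. Mixture density estimation. NeurIPS, 1999.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.
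- B. Lindsay. The geometry of mixture likelihoods: a general theory. Ann. Statist., 1983.
- P.-L. Loh, M. Wainwright. Regularized M-estimators with nonconvexity. JMLR, 2015.
- S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. Ann. Statist., 2018.
- A. Patarusau, N. Puchkin, K. Yakovlev. On approximation and estimation of Schrödinger potentials in a low-dimensional data model. arXiv:2611.36333, 2026.
- L. Pitt, L. Valiant. Computational limitations on learning from examples. J. ACM, 1988.
- N. Puchkin, D. Suchkov, A. Naumov, D. Belomestny. Tight bounds for Schrödinger potential estimation in unpaired data translation. ICLR, 2026. arXiv:2508.07392.

## A Proofs of the upper bounds

### A.1 Proof insights

To a pair $(\varphi,\psi)\in\Phi^2$ we attach the functions
$$
f=\psi-\varphi,\qquad\bar f=f\,\mathbb I_{\mathcal B},\qquad\zeta=\log\frac{c_\psi}{c_\varphi},\qquad\beta(x)=-\log\int\sqrt{\pi^\varphi(y|x)\pi^\psi(y|x)}\,\mathrm dy .
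$$
Let $\ell(u)=\log\cosh(u/2)$ and $\omega(u)=e^u-1-u$. Direct substitution gives
$$
\begin{aligned}
\mathcal L(\varphi)-\mathcal L(\psi)&=\mathbb Ef-\mathbb E\zeta,\\
\tfrac12\mathcal L(\varphi)+\tfrac12\mathcal L(\psi)-\mathcal L(\mathsf A(\varphi,\psi))&=\mathbb E\ell(f)-\mathbb E\ell(\zeta),\\
\tfrac12\mathcal L(\varphi)+\tfrac12\mathcal L(\psi)-\mathcal L(\mathsf G(\varphi,\psi))&=\mathbb E\beta .
\end{aligned}\tag{7}
$$
The same identities hold for $\widehat{\mathcal L}$ and $\widehat{\mathbb E}$.

For a fast rate, the gain from averaging must dominate the sampling noise of $f$ and $\zeta$. The arithmetic gain controls $f$, but it has a negative term in $\zeta$. The geometric gain does not involve the target sample, but it controls $\zeta$ by Lemma A.2. The larger of the two gains therefore controls both.

Lemma A.2 even bounds $\zeta$ in the *uniform* norm. This lets Theorem 2 replace the concave part of the risk, an average of $n$ terms, by a multiple of the largest term. Each term depends on one linear functional of $p_\psi$, whose value can be enumerated.

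We use five lemmas, all proved in Appendix C. Throughout, $x$ and $x'$ are arbitrary points of norm at most $R$.

**Lemma A.1.** *If $\varphi$ satisfies (2), then $|\log\mathcal T_T[e^\varphi](x)|\le Q$ and*
$$
\int_{\mathcal B^c}(2M+L\|y\|^2)\,\pi^\varphi(y|x)\,\mathrm dy\le\frac\delta{2n}.
$$
*If $p_\varphi$ is also a probability density, then $|\log c_\varphi(x)|\le\tau$.*

Both means of two elements of $\Phi$ satisfy (2), and $|\log k(x,y)|\le\tau$ for $y\in\mathcal B$. Consequently,
$$
|\bar f|\le102LQ,\qquad|\zeta|\le2\tau,\qquad0\le\beta\le2Q,\qquad\pi^*(y|x)\le e^{4\tau}\pi^*(y|x')\ \text{ for }y\in\mathcal B. \tag{8}
$$

**Lemma A.2.** *For every pair, $|\zeta(x)|\le C_\tau\big(\tau\sqrt{\beta(x')}+1/n\big)$.*

**Lemma A.3.** *For $\varphi\in\Phi$, let $a_\varphi(x)=\mathsf{KL}(\pi^*(\cdot|x),\pi^\varphi(\cdot|x))$ and $\bar a_\varphi=\mathbb Ea_\varphi=\mathsf{KL}(\pi^*,\pi^\varphi)$. Then $|a_\varphi(x)-\bar a_\varphi|\le C_\tau(\tau\bar a_\varphi+1/n)$.*

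Let $F(t)=e^t$ for $t\le2\tau+1$, extended to larger $t$ by its tangent line. Then $F\le\exp$, and $F$ is $C_\tau$-Lipschitz. From $\ell'(u)=(e^u-1)/(2e^u+2)$ one obtains
$$
\ell(u)\le\min\Big\{\frac{u^2}8,\frac{|u|}2,\frac{\omega(u)}2\Big\},\qquad u^2\lesssim(1+|u|)\ell(u). \tag{9}
$$
Comparing derivatives in $u$ also gives
$$
F(z+u)\ge e^z\big(1+u+\ell(u)\big)\qquad\text{for }|z|\le2\tau,\ u\in\mathbb R. \tag{10}
$$

**Lemma A.4.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which all $Y_i$ lie in $\mathcal B$ and the following hold for all pairs.*

*(i) For $g\in\{\bar f,\ell(\bar f),F(\bar f),\zeta,\ell(\zeta),e^\zeta,\beta\}$,*
$$
|\widehat{\mathbb E}g-\mathbb Eg|\le C_\tau\Big(\sqrt{\Upsilon\,\mathrm{Var}(g)/(LQ)}+\Upsilon\Big).
$$

*(ii) For $(g,g_+)\in\{(f,\ell(f)),\,(\ell(f),\ell(f)),\,(\zeta,\ell(\zeta)),\,(\ell(\zeta),\ell(\zeta)),\,(\beta,\beta)\}$,*
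$$
|\widehat{\mathbb E}g-\mathbb Eg|\le C_\tau\Big(\sqrt{\Upsilon\,\widehat{\mathbb E}g_+}+\Upsilon\Big).
$$

**Lemma A.5.** *Let $\Phi$ be convex. On $\mathcal E$, the Frank–Wolfe method reaches a point with $\mathrm{Gap}\le1/n$ in at most $C_\tau n^3LQ$ steps.*

For the rest of Appendix A we work on $\mathcal E$. Note that $1/n\le\Upsilon$.

### A.2 Proof of Theorem 1

**Step 1: a sufficient condition.** For a pair, put $U=\widehat{\mathbb E}\ell(f)+\widehat{\mathbb E}\ell(\zeta)$ and $V=U+\widehat{\mathbb E}\beta$. Let $\varphi,\psi'\in\Phi$ and $\mathsf m\in\{\mathsf A,\mathsf G\}$ be chosen from the data. Suppose that, for every $\psi\in\Phi$,
$$
\widehat{\mathcal L}(\mathsf m(\varphi,\psi'))-\widehat{\mathcal L}(\psi)\le-\frac W{C_\tau}+\frac{C_\tau}n,\qquad W=U(\varphi,\psi)+V(\varphi,\psi'). \tag{11}
$$
By (7), the left side is a linear combination, with coefficients at most one in absolute value, of empirical means. These are the means of $f,\zeta$ for the pair $(\varphi,\psi)$ and of $f,\zeta,\ell(f),\ell(\zeta),\beta$ for the pair $(\varphi,\psi')$. Lemma A.4(ii) gives
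$$
\mathcal L(\mathsf m(\varphi,\psi'))-\mathcal L(\psi)\le-\frac W{C_\tau}+C_\tau\big(\sqrt{\Upsilon W}+\Upsilon\big)\le C_\tau\Upsilon .
$$
Since $\psi$ is arbitrary, (11) implies $\mathsf{KL}(\pi^*,\pi^{\mathsf m(\varphi,\psi')})\le\Delta+C_\tau\Upsilon$.

**Step 2: the larger gain controls $V$.** For the pair $(\widehat\varphi,\psi)$, let
$$
\Gamma(\psi)=\max\big\{\widehat{\mathbb E}\ell(f)-\widehat{\mathbb E}\ell(\zeta),\ \widehat{\mathbb E}\beta\big\}.
$$
Lemma A.2 and (9) give $\widehat{\mathbb E}\ell(\zeta)\le C_\tau(\Gamma(\psi)+1/n)$. Also $\widehat{\mathbb E}\ell(f)\le\Gamma(\psi)+\widehat{\mathbb E}\ell(\zeta)$. Hence
$$
V(\widehat\varphi,\psi)\le C_\tau\big(\Gamma(\psi)+1/n\big).
$$

**Step 3: verification of (11).** By (7), the minimum over $\mathsf m$ of the objective in (4) is $\frac12\widehat{\mathcal L}(\widehat\varphi)+\widehat{\mathcal L}(\psi)-\Gamma(\psi)$. So $\widehat\psi$ minimizes $\widehat{\mathcal L}-\Gamma$. For every $\psi\in\Phi$,
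$$
\begin{aligned}
\widehat{\mathcal L}(\widetilde\varphi)&=\tfrac12\widehat{\mathcal L}(\widehat\varphi)+\tfrac12\big(\widehat{\mathcal L}(\widehat\psi)-\Gamma(\widehat\psi)\big)-\tfrac12\Gamma(\widehat\psi)\\
&\le\widehat{\mathcal L}(\psi)-\tfrac12\Gamma(\psi)-\tfrac12\Gamma(\widehat\psi).
\end{aligned}
$$
Together with Step 2, this is (11). ∎

### A.3 Proof of Theorem 2

**Step 1: the surrogate.** For the pair $(\check\varphi,\psi)$,
$$
\widehat{\mathcal L}(\psi)-\widehat{\mathcal L}(\check\varphi)=\mathcal S(\psi)-\widehat{\mathbb E}\omega(\zeta),\qquad\mathcal S(\psi)=\widehat{\mathbb E}\omega(f)+\widehat{\mathbb E}e^\zeta-\widehat{\mathbb E}e^f\ge\widehat{\mathbb E}\omega(f)-\frac1n .
$$
Since $\tau\le1/4$, we have $e^\zeta\in[1/2,2]$, and so $0\le\omega(\zeta)\le(e^\zeta-1)^2$. With (9), this yields
$$
\mathcal S(\psi)-\eta(\psi)^2\le\widehat{\mathcal L}(\psi)-\widehat{\mathcal L}(\check\varphi)\le\mathcal S(\psi),\qquad2U(\check\varphi,\psi)\le\mathcal S(\psi)+\eta(\psi)^2+\frac1n. \tag{12}
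$$

**Step 2: verification of (11).** Let $B=\widehat{\mathbb E}\beta$ for the pair $(\check\varphi,\check\psi)$. Square the inequality of Lemma A.2, average over $x'\in\{Z_1,\dots,Z_n\}$, and maximize over $x$. This gives $\eta(\check\psi)^2\le C\tau^2B+C/n$. Choose $\tau_0$ so small that $4\eta(\check\psi)^2\le B+C/n$. By the definition of $\check\psi$,
$$
\mathcal S(\check\psi)\le\mathcal S(\psi)-4\eta(\psi)^2+B+C/n\qquad\text{for all }\psi\in\Phi. \tag{13}
$$
The choice $\psi=\check\varphi$ gives $\mathcal S(\check\psi)\le B+C/n$. By (12), it follows that $V(\check\varphi,\check\psi)\le2B+C/n$. Now (7), (12) and (13) give
$$
\begin{aligned}
\widehat{\mathcal L}(\mathsf G(\check\varphi,\check\psi))-\widehat{\mathcal L}(\psi)&\le\tfrac12\mathcal S(\check\psi)-B-\mathcal S(\psi)+\eta(\psi)^2\\
&\le-\tfrac12\mathcal S(\psi)-\eta(\psi)^2-\tfrac12B+C/n\\
&\le-U(\check\varphi,\psi)-\tfrac14V(\check\varphi,\check\psi)+C/n .
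\end{aligned}
$$
This is (11), and the risk bound follows.

**Step 3: computation.** Lemma A.5 covers the first stage. For the second, take $j\le n$ and $t\in n^{-1/2}\mathbb Z\cap[-2,2]$. Let $u_j=c_\psi(Z_j)/c_{\check\varphi}(Z_j)-1\in[-1,1]$, and consider
$$
\mathcal S(\psi)+4t^2-8tu_j=\mathcal S(\psi)-4u_j^2+4(t-u_j)^2 .
$$
The left side is convex in $p_\psi$. The right side shows that its minimum over $(j,t)$ exceeds $\mathcal S(\psi)-4\eta(\psi)^2$ by an amount in $[0,1/n]$. It suffices to solve these $O(n^{3/2})$ convex problems to accuracy $1/n$ and keep the best solution. ∎

### A.4 Proof of Theorem 3

Fix $\psi\in\Phi$ with $\bar a_\psi\le\Delta+1/n$, and let $\varphi\in\Phi$ be arbitrary. For $(X,Y)\sim\pi^*$, put
$$
H=\mathbb E\,\ell\big(\bar f(Y)-\zeta(X)\big),\qquad\epsilon=\mathrm{Gap}(\varphi)+\Upsilon .
$$

**Step 1: variance bounds.** Let $X'\sim\rho_0$ be independent of $Y$. By (8), on $\{y\in\mathcal B\}$ the law of $(X',Y)$ is at most $e^{4\tau}\pi^*$. Outside $\mathcal B$ we have $|\bar f-\zeta|\le2\tau$. Lemma A.1 and (9) then give
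$$
\mathrm{Var}(\bar f)\le\mathbb E\big(\bar f(Y)-\zeta(X')\big)^2\le C_\tau(LQH+1/n).
$$
Let $f^\circ$ be $\bar f$ clipped to $[-2\tau,2\tau]$. Then $|f^\circ-\zeta|\le\min\{|\bar f-\zeta|,4\tau\}$, and the same argument gives
$$
\mathrm{Var}(\zeta)\le\mathbb E\big(f^\circ(Y)-\zeta(X')\big)^2\le C_\tau(H+1/n).
$$
Since $F$ is $C_\tau$-Lipschitz and $e^\zeta=F(\zeta)$, Lemma A.4(i) implies
$$
|\widehat{\mathbb E}g-\mathbb Eg|\le C_\tau\big(\sqrt{H\Upsilon}+\Upsilon\big)\qquad\text{for }g\in\{\bar f,F(\bar f),\zeta,e^\zeta\}. \tag{14}
$$

**Step 2: a weighted comparison of risks.** We have $f(y)-\zeta(x)=\log\big(\pi^\psi(y|x)/\pi^\varphi(y|x)\big)$. By Lemma A.1, $\mathbb E[\bar f(Y)-\zeta(X)\mid X]$ is therefore within $1/n$ of $a_\varphi(X)-a_\psi(X)$. Applying (10) with $z=\zeta(X)$ and $u=\bar f(Y)-\zeta(X)$, we get
$$
\mathbb EF(\bar f)-\mathbb Ee^\zeta\ge\mathbb E\big[e^\zeta(a_\varphi-a_\psi)\big]+e^{-2\tau}H-C_\tau/n .
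$$
The empirical version of the left side is at most $\mathrm{Gap}(\varphi)$, because $F\le\exp$. By (14) and Young's inequality,
$$
\mathbb E\big[e^\zeta(a_\varphi-a_\psi)\big]+\tfrac12e^{-2\tau}H\le C_\tau\epsilon. \tag{15}
$$

**Step 3: removing the weight.** We claim that
$$
(\bar a_\varphi-\Delta)+H\le C_\tau(\epsilon+\tau^2\Delta^2). \tag{16}
$$
Since $a_\varphi,a_\psi\ge0$ and $|\zeta|\le2\tau$, inequality (15) gives $\bar a_\varphi+H\le C_\tau(\bar a_\psi+\epsilon)$. This proves (16) if $\bar a_\psi\le\epsilon$.

Otherwise $\bar a_\varphi\le C_\tau\bar a_\psi$. Step 1 and Lemma A.3 then yield
$$
\big|\mathrm{Cov}(e^\zeta,a_\varphi-a_\psi)\big|\le C_\tau\sqrt{H+1/n}\,\big(\tau\bar a_\psi+1/n\big)\le\tfrac14e^{-2\tau}H+C_\tau\big(\tau^2\Delta^2+1/n\big).
$$
Inserting this into (15) gives
$$
(\mathbb Ee^\zeta)(\bar a_\varphi-\bar a_\psi)+\tfrac14e^{-2\tau}H\le C_\tau(\epsilon+\tau^2\Delta^2).
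$$
Since $\bar a_\psi\le\Delta+1/n$ and $\bar a_\varphi\ge\Delta$, we obtain (16), and hence (5).

**Step 4: the empirical risk minimizer.** Take $\varphi=\widehat\varphi$. Convexity of the class gives $\mathrm{Gap}(\widehat\varphi)=0$, so $H\le C_\tau(\Upsilon+\tau^2\Delta^2)$ by (16). Also $\widehat{\mathbb E}\bar f-\widehat{\mathbb E}\zeta\le0$. By (14),
$$
\bar a_{\widehat\varphi}-\bar a_\psi\le\mathbb E\bar f-\mathbb E\zeta+1/n\le C_\tau\big(\sqrt{H\Upsilon}+\Upsilon\big)\le C_\tau\big(\tau\Delta\sqrt\Upsilon+\Upsilon\big).
$$
This is (6). ∎

## B Proofs of the lower bounds

### B.1 The construction

Let $\mathsf n_r$ be the Gaussian density with mean $r$ and covariance $I/2$. Then
$$
\log\frac{\mathsf n_r(y)}{\gamma(y)}=\frac d2\log2+\|r\|^2-\frac12\|y-2r\|^2 .
$$
Hence mixtures of such densities satisfy Assumption 2 with $L=1$ and $M=d+3\max\|r\|^2$. Write $s=e^{-bT}x$. If $p_\varphi=\mathsf n_r$, then $\pi^\varphi(\cdot|x)=\mathsf n_{r+s/2}$ and $c_\varphi(x)=e^{r^\top s+\|s\|^2/4}$.

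We specify an instance by $\rho_0$ and $\varphi^*$, and let $\rho_T$ be the second marginal of $\pi^{\varphi^*}$. Let $d=J+1$, with basis $e_0,\dots,e_J$. For $\varepsilon\in(0,1]$, $\kappa>0$ and $\theta\in[-1,1]^J$, put
$$
p_{\varphi_\theta}=\frac{\mathsf n_0+\varepsilon h_\theta}{1+\varepsilon},\qquad h_\theta=\frac1{4J}\sum_{i=1}^J\big[(2+\theta_i)\,\mathsf n_{\kappa e_0+e_i}+(2-\theta_i)\,\mathsf n_{\kappa e_0-e_i}\big].
$$
This is a polytopal Gaussian class with $D=2J+1$. We take $p_{\varphi^*}=\mathsf n_0$.

**Lemma B.1.** *Suppose that $s_0=0$ and $\|s\|\le1$ almost surely under $\rho_0$. Let $m_\theta(s)=\frac1J\sum_{i=1}^J(\cosh s_i+\frac{\theta_i}2\sinh s_i)$. Then*
$$
0\le\mathbb E\log\big(1+\varepsilon m_\theta(s)\big)-\mathsf{KL}(\pi^*,\pi^{\varphi_\theta})\le2e^{-\kappa^2/4}.
$$
*If the right side is at most $\varepsilon/12$, then $\varepsilon/4\le\Delta\le3\varepsilon$.*

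*Proof.* We have $c_{\varphi_\theta}/c_{\varphi^*}=(1+\varepsilon m_\theta)/(1+\varepsilon)$. So the difference in question equals $\mathbb E\log(1+\varepsilon h_\theta/\mathsf n_0)$, which lies between $0$ and $\mathbb E\sqrt{h_\theta/\mathsf n_0}$.

The ratio $h_\theta/\mathsf n_0$ is $e^{2\kappa y_0-\kappa^2}$ times a convex combination of the functions $e^{\pm2y_i-1}$. Given $s$, each of these has mean $e^{\pm s_i}\le e$. The coordinate $y_0$ is independent of the others, and $\mathbb Ee^{\kappa y_0-\kappa^2/2}=e^{-\kappa^2/4}$. Jensen's inequality gives the bound $\sqrt e\,e^{-\kappa^2/4}$.

Finally, $m_\theta\in[1/2,3]$, so $\varepsilon/3\le\log(1+\varepsilon m_\theta)\le3\varepsilon$. ∎

### B.2 Proof of Theorem 4

Put $\mu=1/(4\sqrt n)$. In each part, the instances are indexed by $\sigma=\pm1$, and the KL divergence between the two data laws is at most $3/8$. By Pinsker's inequality, every test of $\sigma$ errs with probability at least $1/4$ on one of them.

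**(a)** Fix any $\rho_0$ satisfying Assumption 1. Let the class consist of $\mathsf n_r$ and $\mathsf n_{-r}$ with $r=\sqrt\varepsilon+\mu$, and let $p_{\varphi^*}=\mathsf n_{\sigma\mu}$. The divergence between the data laws is at most $4n\mu^2=1/4$. The two candidates have risks $(r-\mu)^2=\varepsilon$ and $(r+\mu)^2$. A wrong choice costs $4r\mu\ge\sqrt{\Delta/n}$.

**(b)** Take $J=1$, and let $s=\pm\lambda e_1$ with probabilities $(1\pm\sigma\mu)/2$. Choose $\kappa$ so that $2e^{-\kappa^2/4}=\varepsilon\lambda/(48\sqrt n)$. The divergence between the two source laws is $\mu\log\frac{1+\mu}{1-\mu}\le3\mu^2$. By data processing, the same bound holds for the target laws. The total is at most $6n\mu^2=3/8$.

Put $v=1+\varepsilon\cosh\lambda$ and $w=\varepsilon\sinh(\lambda)/(2v)$, so that $\varepsilon\lambda/6\le w<1$. Then
$$
\mathbb E\log(1+\varepsilon m_\theta)=\log v+\tfrac12\log(1-w^2\theta^2)+\sigma\mu\operatorname{artanh}(w\theta).
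$$
If $\sigma\theta\ge0$, this exceeds its value at $\theta=-\sigma$ by at least $\mu w$. By Lemma B.1, the excess risk is then at least
$$
\frac{\varepsilon\lambda}{24\sqrt n}-\frac{\varepsilon\lambda}{48\sqrt n}\ge\frac{\lambda\Delta}{144\sqrt n}.
$$
The sign of $-\theta$ is a test of $\sigma$, so this happens with probability at least $1/4$ on one instance. ∎

### B.3 Proof of Theorem 5

We use the theorem of Håstad (2001) that approximating Max-Cut within any constant ratio greater than $16/17$ is NP-hard.

**Step 1: encoding a graph.** Let a graph have vertices $1,\dots,J$ and edge set $E$, where $J$ is large. Take $\kappa=J$ and $\lambda\le1$. Let $s=\pm\frac\lambda2(e_i-e_j)$, with a uniformly random sign and a uniformly random edge $\{i,j\}$. Both marginals can be sampled in polynomial time.

Put
$$
v=1+\varepsilon+\frac{2\varepsilon}J\Big(\cosh\frac\lambda2-1\Big)\le3,\qquad w=\frac{\varepsilon\sinh(\lambda/2)}{Jv}\in\Big[\frac{\varepsilon\lambda}{6J},1\Big).
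$$
Then
$$
\mathbb E\log(1+\varepsilon m_\theta)=\log v+\frac1{2|E|}\sum_{\{i,j\}\in E}\log\Big(1-\frac{w^2(\theta_i-\theta_j)^2}4\Big).
$$
Define
$$
\mathrm{cut}(\theta)=\frac1{4|E|}\sum_{\{i,j\}\in E}(\theta_i-\theta_j)^2,\qquad w_*=-\frac12\log(1-w^2)\ge\frac{\varepsilon^2\lambda^2}{72J^2}.
$$
By concavity of the logarithm, $\mathbb E\log(1+\varepsilon m_\theta)\ge\log v-w_*\,\mathrm{cut}(\theta)$, with equality on $\{\pm1\}^J$. Let $\mathrm{OPT}\ge1/2$ be the largest fraction of edges in a cut. Lemma B.1 gives
$$
\mathsf{KL}(\pi^*,\pi^{\varphi_\theta})-\Delta\ge w_*\big(\mathrm{OPT}-\mathrm{cut}(\theta)\big)-2e^{-J^2/4}. \tag{17}
$$

**Step 2: choice of parameters.** We have $M\le5J^2$, so $(2dDLM)^c\le J^{c_1}$ with $c_1$ depending only on $c$. Let $n=\lceil J^{c_3}\rceil$, and choose the remaining parameters as follows.

- For the guarantee with $\Delta^{2+a}$, take $\lambda=J^{-2}$ and $\varepsilon=J^{-c_2}$.
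- For the guarantee with $\tau^{2+a}$, take $\lambda=J^{-c_2}$ and $\varepsilon=1$.

For $c_2\ge2$ and large $J$, we have $Q\le6J^2$, $\tau\le25J\lambda\le\tau_0$ and $\Delta\le3\varepsilon$. Fix $c_2\ge2$ with $ac_2>c_1+6+a$, and then $c_3$ with $ac_3>c_1+2c_2+6$. For large $J$, both the guaranteed excess risk and $2e^{-J^2/4}$ are then at most $w_*/80$.

**Step 3: rounding.** By (17), with probability at least $2/3$ the algorithm returns $\theta$ with
$$
\mathrm{cut}(\theta)\ge\mathrm{OPT}-1/40\ge0.95\,\mathrm{OPT}.
$$
The function $\mathrm{cut}$ is convex, so the coordinates can be moved to $\pm1$ one at a time without decreasing it. Since $0.95>16/17$, we conclude that $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

**Remark.** The discrete sources above can be replaced by densities. The function $a_{\varphi_\theta}$ is $2\sqrt{\kappa^2+1}$-Lipschitz in $s$, uniformly in $\theta$. Convolving $\rho_0$ with the uniform law on a sufficiently small ball therefore changes only the constants.

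## C Auxiliary results

**Proof of Lemma A.1.** Let $s=e^{-bT}x$. By (2) and Jensen's inequality,
$$
e^{-M-L(d+\lambda^2)}\le\mathcal T_T[e^\varphi](x)\le e^M .
$$
So $\pi^\varphi(y|x)\le e^{2Q}\gamma(y-s)$, and
$$
\int e^{\|y\|^2/8}\pi^\varphi(y|x)\,\mathrm dy\le e^{2Q}e^{\lambda^2/4}2^{d/2}\le e^{3Q}. \tag{18}
$$
Outside $\mathcal B$ we have
$$
2M+L\|y\|^2\le16Qe^{\|y\|^2/16}\le16Qe^{-6.25Q}e^{\|y\|^2/8}.
$$
Since $Q\ge2$, the tail integral is at most $16Qe^{-3.25Q}\le e^{-Q}/2\le\delta/(2n)$.

By (18) and Jensen's inequality, $\|y\|$ has mean at most $\sqrt{24Q}$ under $\pi^\varphi(\cdot|x)$. If $p_\varphi$ is a density, then $p_\varphi=\pi^\varphi(\cdot|0)$ and
$$
c_\varphi(x)=\int e^{s^\top y}\pi^\varphi(y|0)\,\mathrm dy,\qquad\frac1{c_\varphi(x)}=\int e^{-s^\top y}\pi^\varphi(y|x)\,\mathrm dy .
$$
By Jensen's inequality, both integrals are at least $e^{-\tau}$. ∎

**Proof of Lemma A.2.** We have
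$$
\frac{c_\psi(x)}{c_\psi(x')}-\frac{c_\varphi(x)}{c_\varphi(x')}=\int\Big(\frac{k(x,y)}{k(x',y)}-1\Big)\big(\pi^\psi(y|x')-\pi^\varphi(y|x')\big)\,\mathrm dy .
$$
On $\mathcal B$, the first factor is at most $e^{2\tau}-1$ in absolute value. By the Cauchy–Schwarz inequality, the second has $L_1$-norm at most $2\sqrt{1-e^{-2\beta(x')}}\le\sqrt{8\beta(x')}$.

For the complement, note that $\frac{k(x,y)}{k(x',y)}\pi^\varphi(y|x')\le e^{2\tau}\pi^\varphi(y|x)$, and likewise for $\psi$. By Lemma A.1, the integral over $\mathcal B^c$ is at most $C_\tau/n$ in absolute value.

Both ratios on the left are at least $e^{-2\tau}$. Taking logarithms,
$$
|\zeta(x)-\zeta(x')|\le C_\tau\big(\tau\sqrt{\beta(x')}+1/n\big).
$$
Apply this also with $x=0$, where $\zeta(0)=0$, and add the two bounds. ∎

**Proof of Lemma A.3.** We use the perturbation argument of Holley and Stroock (1987). Direct minimization shows that
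$$
a_\varphi(x)=\min_{t\in\mathbb R}\int\omega(\varphi-\varphi^*-t)\,\pi^*(y|x)\,\mathrm dy,
$$
with minimizer $t(x)=\log\big(c_\varphi(x)/c_{\varphi^*}(x)\big)\in[-2\tau,2\tau]$. Insert $t(x')$ in place of $t(x)$. Since $\omega\ge0$, (8) bounds the integral over $\mathcal B$ by $e^{4\tau}a_\varphi(x')$.

On $\mathcal B^c$, the inequality $\omega(u)\le e^u+|u|$ bounds the integrand by
$$
e^{4\tau}\pi^\varphi(y|x)+(2M+L\|y\|^2+2\tau)\,\pi^*(y|x).
$$
By Lemma A.1, we obtain $a_\varphi(x)\le e^{4\tau}a_\varphi(x')+C_\tau/n$. Averaging over $x'$, and separately over $x$, gives $|a_\varphi(x)-\bar a_\varphi|\le(e^{4\tau}-1)\bar a_\varphi+C_\tau/n$. ∎

**Proof of Lemma A.4.** By Lemma A.1, all $Y_i$ lie in $\mathcal B$ with probability at least $1-\delta/4$.

(i) Suppose that $\varphi$ and $\varphi'$ satisfy (2) and differ by at most $1/n$ on $\mathcal B$. We have $c_\varphi(x)\pi^\varphi(\mathcal B|x)=\int_{\mathcal B}ke^\varphi\gamma$, so Lemma A.1 gives $|\log c_\varphi-\log c_{\varphi'}|\le2/n$. This also applies to geometric means, and
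$$
\beta=\tfrac12\log c_\varphi+\tfrac12\log c_\psi-\log c_{\mathsf G(\varphi,\psi)} .
$$
Replacing a pair by a nearest pair from the net therefore changes each of the seven functions by at most $C_\tau/n$ uniformly. The same is then true of its mean, its empirical mean and its standard deviation.

By (8), all seven functions are bounded by $C_\tau LQ$. Bernstein's inequality and a union bound over $7\mathcal N^2$ functions give (i) with probability at least $1-\delta/2$. Each function involves only one of the samples, so their joint law is irrelevant.

(ii) Replacing $f$ by $\bar f$ leaves the empirical means unchanged. By Lemma A.1, it changes the expectations by at most $1/n$. After this replacement, (8) and (9) give $g^2\le C_\tau LQ\,g_+$ pointwise for each listed pair. Part (i) then yields
$$
|\widehat{\mathbb E}g-\mathbb Eg|\le C_\tau\big(\sqrt{\Upsilon\,\mathbb Eg_+}+\Upsilon\big).
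$$
The case $g=g_+$ implies $\mathbb Eg_+\le2\widehat{\mathbb E}g_++C_\tau\Upsilon$. Substituting this back proves (ii). ∎

**Proof of Lemma A.5.** If $\mathrm{Gap}(\varphi)>1/n$, a linear optimization finds $\psi$ with $\widehat{\mathbb E}e^f\ge\widehat{\mathbb E}e^\zeta+1/n$. Choose $\vartheta\in(0,1]$ so that $r=\vartheta e^f$ satisfies
$$
\widehat{\mathbb E}r=\widehat{\mathbb E}e^\zeta+1/n\le2e^{2\tau}.
$$
Since $r\ge0$, we have $\widehat{\mathbb E}(r-1)^2\le n(\widehat{\mathbb E}r)^2+1\le5ne^{4\tau}$.

Replace $p_\varphi$ by $(1-t)p_\varphi+tp_\psi$, where $t=e^{-4\tau}/(10n^2)$. Recall that $u-u^2\le\log(1+u)\le u$ for $u\ge-1/2$. The empirical risk thus decreases by at least
$$
\widehat{\mathbb E}\log\big(1+t(r-1)\big)-\widehat{\mathbb E}\log\big(1+t(e^\zeta-1)\big)\ge\frac tn-5t^2ne^{4\tau}=\frac{e^{-4\tau}}{20n^3}.
$$
On $\mathcal E$, the oscillation of $\widehat{\mathcal L}$ over $\Phi$ is at most $102LQ+2\tau$ by (8). The bound on the number of steps follows. ∎
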